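# Unbiased Model-Free Estimation of the Marginal Value in the Dividend Problem: Three, Two, or One Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy improvement for the entropy-regularized dividend problem requires the derivative $J'(x)$ of the value of the current policy. We ask how many observed trajectories are needed to estimate $J'(x)$ without bias when the drift is an unknown bounded function. We construct unbiased estimators from $n$ trajectories and find the exact order at which the moments of every such estimator become infinite. This order is $n$ if the firm can survive forever. If ruin is certain, it is $n+1$ for trajectories started at $x$, and $n+\frac12+\sqrt{n^2+\frac14}$ for trajectories started above $x$. Finite variance therefore takes exactly three, two and one trajectory, respectively. For a single trajectory the last exponent is the square of the golden ratio. We also obtain a Bismut–Elworthy–Li type kernel that involves only local times, and a model-free policy iteration with logarithmic cumulative loss.

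*2020 AMS Mathematics subject classification:* 93E35, 62M05, 60J55, 91G50.

## 1 Introduction

In the diffusion version of de Finetti's dividend problem [1], a firm pays dividends until its surplus reaches zero. Bai, Gamage, Ma and Wang [2] study an entropy-regularized form of this problem by reinforcement learning. Their policy update uses the current value function $J$ only through $J'$. Since a good fit of $J$ need not give a good fit of $J'$, they train a second network on a target taken from the Bismut–Elworthy–Li (BEL) formula [3, 5]. Such a target should have mean $J'(x)$ and finite variance, and it should be computable from observed paths. The BEL kernel, however, contains the driving noise and the derivative of the drift, and it is biased when stopped at ruin (Remark 2.6). This leads to our question. *Is there an unbiased target that does not use the drift, and how many trajectories does it need?*

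Valid derivative formulas for killed diffusions are given by Thalmaier [16], Frikha, Kohatsu-Higa and Li [7], Crisan and Kohatsu-Higa [4], and Wang and Zhao [17]. All of them use the coefficients. For problems without ruin, Ma, Wang, Zhang and Zhou [12] remove the drift from the kernel by means of a driftless reference process. The drift then enters through a second unknown function, learned jointly with the gradient. Mou [13] bounds the error of least-squares temporal differences in a Sobolev norm, up to the approximation error of a basis. These works do not provide a drift-free, exactly unbiased estimator of the derivative at a point. The question of the smallest sample that permits unbiased estimation goes back to Halmos [9]. Closest in spirit is the work of Grünewälder and Obermayer [8], who find the best unbiased estimator of the *value* of a finite Markov chain by conditioning on a sufficient statistic. We use the same principle in §4.

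Our answer depends on whether ruin is certain. The first estimator is a ratio of rewards, counts and a local time. It is valid for every bounded measurable drift, and has variance $O(1/n)$ without any smoothing. When ruin is certain, cutting excursions out of the path saves one trajectory. The last saving comes from starting above $x$. The descent to $x$ never visits that level, and is independent of what follows. Yet averaging over all paths with the same local time profile mixes the descent with the later excursions, and raises the critical moment of one trajectory from $2$ to $(3+\sqrt5)/2$. This conditioning is the one studied by Warren and Yor [18]. In each case we prove that no unbiased estimator does better.

We state the main theorem in §2. Possible survival is treated in §3 and certain ruin in §4 and §5. In §6 we return to policy iteration. Two computations are left to the Appendix.

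## 2 Preliminaries and Problem Formulation

Fix $c>0$, a Borel function $\sigma$ with $0<\inf\sigma\le\sup\sigma<\infty$, and a bounded Borel reward $r$ on $(0,\infty)$. Put $r(0)=0$ and $\rho=\|r\|_\infty/c$. Let $\mathscr B$ be the set of bounded Borel drifts. For $b\in\mathscr B$, let $\mathbb P^b_y$ be the law of the weakly unique solution of
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=y,$$
absorbed at $\tau=T_0$, where $T_v$ is the hitting time of $v$. The value
$$J(y)=J_b(y)=\mathbb E^b_y\int_0^\tau e^{-ct}r(X_t)\,dt$$
has a bounded Lipschitz derivative and satisfies $\frac12\sigma^2J''+bJ'-cJ+r=0$ a.e. The scale function is $s(v)=\int_0^v\exp(-2\int_0^w b/\sigma^2)\,dw$. Ruin is certain exactly when $b$ belongs to
$$\mathscr B_0=\{b\in\mathscr B:\ s(\infty)=\infty\}.$$

To recover the setting of [2], let $\mu(\cdot)$ be the uncontrolled drift, $a$ the maximal dividend rate and $\lambda$ the temperature. Put
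$$g(z)=\lambda\ln\int_0^a e^{w(1-z)/\lambda}\,dw.$$
A bounded Borel function $z(\cdot)$ defines the Gibbs policy with density proportional to $e^{w(1-z(\cdot))/\lambda}$ on $[0,a]$. Its drift and entropy-regularized reward are
$$b_z=\mu+g'(z),\qquad r_z=g(z)-zg'(z).\tag{2.1}$$
Thus $r$ is known and $b$ is not. If $\mu$ is constant and $a>2\mu$, as assumed in [2], then ruin is certain whenever $z\le1$ at large states, because $-g'(z)\ge a/2$ there.

Paths are observed continuously. Their quadratic variation reveals $\sigma$ on their range, so we treat $\sigma$ as known. Fix $x>0$.

**Definition 2.1.** An *$n$-trajectory estimator* is a measurable function $\Psi$ of $n$ complete trajectories and an independent auxiliary variable. It may depend on $x,c,r,\sigma$, but not on $b$. It is *unbiased* on a set of drifts if it is integrable with mean $J_b'(x)$ for each $b$ in that set. It is *unbiased near $b$* if, for some $\varepsilon>0$, it is unbiased on $\{\tilde b:\|\tilde b-b\|_\infty+\|\tilde b-b\|_{L^1}<\varepsilon\}$.

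The next condition is used only for lower bounds.

**Assumption 2.2.** There is $r_*>0$ such that $r\le r_*$ on $(0,x)$ and $r\ge r_*$ on $(x,\infty)$.

It holds for positive constant rewards. It also holds for the optimal policy $z=V'$ of [2] at every $x$ where the reward is positive. Indeed, $V$ is increasing and concave [2, Proposition 3.2], and $g(z)-zg'(z)$ decreases on $z\ge0$.

**Theorem 2.3.** *Let $p_n=n+\frac12+\sqrt{n^2+\frac14}$. In the second sentence of each part, suppose that Assumption 2.2 holds.*

*(i) For $n\ge2$, some estimator based on $n$ trajectories from $x$ is unbiased on $\mathscr B$ and has finite moments of all orders $p<n$. If $b\notin\mathscr B_0$ and $n\ge1$, every $n$-trajectory estimator unbiased near $b$ has $\mathbb E^b|\Psi|^n=\infty$, even if the starting points are chosen randomly and adaptively.*

*(ii) For $n\ge1$, some estimator based on $n$ trajectories from $x$ is unbiased on $\mathscr B_0$ and has finite moments of all orders $p<n+1$. Every estimator based on these data that is unbiased near $b\in\mathscr B_0$ has $\mathbb E^b|\Psi|^{n+1}=\infty$.*

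*(iii) For $n\ge1$ and fixed $y>x$, some estimator based on $n$ trajectories from $y$ is unbiased on $\mathscr B_0$ and has finite moments of all orders $p<p_n$. Every estimator based on these data that is unbiased near $b\in\mathscr B_0$ has $\mathbb E^b|\Psi|^{p_n}=\infty$.*

For $n=1$, part (i) says that no unbiased estimator exists. The least numbers of trajectories are therefore as follows.

| Setting | Critical moment | Unbiased | Unbiased, finite variance |
|---|---|---|---|
| Survival possible | $n$ | 2 | 3 |
| Certain ruin, start at $x$ | $n+1$ | 1 | 2 |
| Certain ruin, start above $x$ | $p_n$ | 1 | 1 |

We now recall some excursion theory (see [15, Chapter VI]). Let $L^v_t$ be the semimartingale local time, so that the occupation density is $L_t^v/\sigma^2(v)$. Write $L^v=L^v_\infty$. With several trajectories, $L^v_{(i)}$ belongs to the $i$-th one and $L^v$ denotes the sum.

The excursions $\omega$ from $x$, indexed by local time, form a Poisson process with characteristic measure $\nu=\nu^++\nu^-$, split into upward and downward excursions. Let $\zeta(\omega)$ be the time of return to $x$. The process stops at the first excursion with $\zeta=\infty$, which ends in ruin or escapes to infinity. We have
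$$\nu(T_v<\infty)=\frac{s'(x)}{2|s(v)-s(x)|},\tag{2.2}$$
and after $T_v$ an excursion evolves as the diffusion until it returns to $x$. Put $\kappa^\pm=\nu^\pm(\zeta=\infty)$ and $\kappa=\kappa^++\kappa^-$. Then $\kappa^-=s'(x)/(2s(x))$, and $\kappa^+>0$ exactly when $b\notin\mathscr B_0$. Finally, define
$$R(\omega)=\int_0^\zeta e^{-ct}r(\omega_t)\,dt,\qquad k(\omega)=1-e^{-c\zeta},$$
$$R^\pm=\nu^\pm(R),\qquad K^\pm=\nu^\pm(k),\qquad K=K^++K^-.$$
Note that $|R|\le\rho k$.

**Lemma 2.4.** *For bounded Borel $f$, let $u_f(v)=\mathbb E^b_v\int_0^{T_x}e^{-ct}f(X_t)\,dt$. Then*
$$\nu^\pm\Big(\int_0^\zeta e^{-ct}f(\omega_t)\,dt\Big)=\pm\tfrac12u_f'(x\pm),\tag{2.3}$$
$$J'(x)=2\big(R^+-K^+J(x)\big)=\frac{2(R^+K^--R^-K^+)}{K}.\tag{2.4}$$
*Moreover $K^+\le C$ and $K^-\le C(1+1/x)$, where $C$ depends only on $c$, $\|b\|_\infty$ and the bounds on $\sigma$.*

*Proof.* This is proved in §7.1. ∎

All lower bounds use the following Doob transforms.

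**Lemma 2.5.** *Let $\Lambda=\sum_j\alpha_jL^{v_j}$ be a finite sum with $\alpha_j\ge0$ and $v_j>0$. For $\theta\ge0$ put $h_\theta(v)=\mathbb E^b_ve^{-\theta\Lambda}$ and $b_\theta=b+\sigma^2h_\theta'/h_\theta$. Then $b_\theta\in\mathscr B$, and $b_\theta-b\to0$ in $L^\infty\cap L^1$ as $\theta\to0$. Moreover,*
$$\frac{d\mathbb P_y^{b_\theta}}{d\mathbb P^b_y}=\frac{e^{-\theta\Lambda}}{h_\theta(y)}.$$

*Proof.* We have $0<h_\theta\le1$ and $h_\theta(0)=1$. By the strong Markov property, $h_\theta$ is an affine function of $s$ on each closed interval cut out by the $v_j$. On the unbounded interval it is constant if $b\in\mathscr B_0$, and tends to $1$ otherwise. In the latter case $s'$ is integrable, and hence bounded because $\ln s'$ is Lipschitz. Since $h_\theta(v_j)\to1$ as $\theta\to0$, the first two claims follow.

The martingale $\mathbb E^b_y[e^{-\theta\Lambda}\mid\mathcal F_t]$ equals $h_\theta(X_t)\exp(-\theta\sum_j\alpha_jL_t^{v_j})$. By the Itô–Tanaka formula it is $h_\theta(y)$ times the stochastic exponential of $\int_0^{t\wedge\tau}(\sigma h_\theta'/h_\theta)(X)\,dW$. Girsanov's theorem and uniqueness in law finish the proof. ∎

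We also use Rosenthal's inequality. For a Poisson process $\Pi$ of intensity $\ell\nu$, a functional $\varphi\ge0$ and $p\ge1$, the sum $\Pi(\varphi)$ of $\varphi$ over the points satisfies
$$\mathbb E\,\Pi(\varphi)^p\le C_p\big(\ell\,\nu(\varphi^p)+\ell^p\nu(\varphi)^p\big).\tag{2.5}$$

**Remark 2.6.** Take $b,\sigma$ constant and $r=1$. The continuous-time form of the derivative target in [2, §6] is $\int_0^\tau e^{-ct}W_t/(\sigma t)\,dt$. By the Cauchy–Schwarz inequality, its mean is at most
$$\sigma^{-1}\int_0^\infty e^{-ct}\sqrt{\mathbb P_x(\tau>t)/t}\;dt,$$
which tends to $0$ as $x\downarrow0$. But $J(x)=(1-e^{-\beta x})/c$ for some $\beta>0$, so $J'(0+)>0$. That target is therefore biased. The reason is that $\mathbf 1_{\{\tau>t\}}$ is not a function of the current position of the unstopped process, to which the BEL formula applies.

## 3 The Case of Possible Survival

Start $n$ independent trajectories at $x$. Stop the $i$-th at an independent exponential time $S_i$ of rate $c$, which we call its *clock*. From the stopped paths record:

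- the total undiscounted rewards $A^+$ and $A^-$ collected above and below $x$;
- the numbers $N^+$ and $N^-$ of paths ending above and below $x$, ruined paths being counted in $N^-$;
- the total local time $\ell$ at $x$.

Define
$$D_n=\frac{2\,(A^+N^--A^-N^+)}{n\,\ell}.\tag{3.1}$$
This formula contains neither $b$ nor $\sigma$.

**Proposition 3.1.** *For $n\ge2$, $D_n$ is unbiased on $\mathscr B$ and has finite moments of all orders $p<n$. For $n\ge3$,*
$$\operatorname{Var}D_n\le\frac{48\rho^2K^+K^-}{n-2}.\tag{3.2}$$

*Proof.* By lack of memory, we may give every excursion its own clock $S$. Call the excursion *final* if $S<\zeta$. Each path ends during its first final excursion, and final upward and downward excursions have rates $K^\pm$. Hence $\ell$ is Gamma with shape $n$ and rate $K$. The count $N^+$ is independent of $\ell$ and binomial with parameters $n$ and $q_+$, where $q_\pm=K^\pm/K$.

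We have $|D_n|\le2\|r\|_\infty\sum_iS_i/\ell$, and $\mathbb E\ell^{-p}<\infty$ for $p<n$. Hölder's inequality gives the moment claim.

Let $R_0$ and $R_1$ be the integrals of $\int_0^{\zeta\wedge S}r(\omega_t)\,dt$ over the non-final and the final upward excursions. Then $R_0+R_1=R^+$. Given $(\ell,N^+)$, the reward $A^+$ is a Poisson sum of mean $\ell R_0$, plus $N^+$ independent terms of mean $R_1/K^+$. Thus $U=A^+N^-/(n\ell)$ satisfies
$$\mathbb E[U\mid\ell,N^+]=R_0\frac{N^-}{n}+\frac{R_1}{K^+}\cdot\frac{N^+N^-}{n(n-1)}\cdot\frac{n-1}{\ell}.\tag{3.3}$$
The last two factors are independent, with means $q_+q_-$ and $K$. So $\mathbb EU=(R_0+R_1)q_-=R^+K^-/K$. Exchanging the signs and using (2.4) gives $\mathbb ED_n=J'(x)$. The bound (3.2) is proved in §7.2. ∎

*Proof of Theorem 2.3(i).* Only the lower bound remains. Apply Lemma 2.5 with $\Lambda=\kappa L^x$, and put $\chi(y)=\mathbb P^b_y(T_x=\infty)$. Under $\mathbb P_x^b$ the variable $L^x$ is exponential with rate $\kappa$, so $h_\theta=(1+\theta\chi)/(1+\theta)$. For starting points $y_1,\dots,y_n$, adaptive or not, the likelihood ratio of the experiment is
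$$(1+\theta)^nG_\theta,\qquad G_\theta=\prod_{i=1}^n\frac{\exp(-\theta\kappa L^x_{(i)})}{1+\theta\chi(y_i)}.\tag{3.4}$$
For complex $\theta$ with $\operatorname{Re}\theta>0$, $G_\theta$ is analytic and $|G_\theta|\le1$. Also $G_\theta\to0$ a.s. as $\theta\to+\infty$. Indeed, since $b\notin\mathscr B_0$, either $\chi(y_i)>0$, or $y_i=x$ and $L^x_{(i)}>0$.

For a path from $x$, the change of measure multiplies the rate of $L^x$ by $1+\theta$ and preserves the conditional law given $L^x$. It therefore multiplies $\nu$ by $1+\theta$ on $\{\zeta=\infty\}$ and leaves it unchanged elsewhere. With $m^\pm=\nu^\pm(R\mid\zeta=\infty)$, formula (2.4) gives
$$J'_{b_\theta}(x)=2\,\frac{(R^++\theta\kappa^+m^+)(K^-+\theta\kappa^-)-(R^-+\theta\kappa^-m^-)(K^++\theta\kappa^+)}{K+\theta\kappa}.\tag{3.5}$$
Assumption 2.2 gives $m^+\ge r_*/c>m^-$, because a non-returning downward excursion stops earning after a finite time. Hence
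$$\lim_{\theta\to\infty}J'_{b_\theta}(x)/\theta=2\kappa^+\kappa^-(m^+-m^-)/\kappa>0.$$

Suppose that $\Psi$ is unbiased near $b$ and $\mathbb E^b|\Psi|^n<\infty$. Both (3.5) and $(1+\theta)^n\mathbb E^b[\Psi G_\theta]$ are analytic in $\operatorname{Re}\theta>0$. They agree for small $\theta>0$, hence for all $\theta>0$. By Jensen's inequality and dominated convergence,
$$|J'_{b_\theta}(x)|^n\le\mathbb E^{b_\theta}|\Psi|^n=(1+\theta)^n\,\mathbb E^b\big[|\Psi|^nG_\theta\big]=o(\theta^n).$$
This contradicts the positive limit above. ∎

## 4 Certain Ruin — An Excursion Approach

In this section and the next, $b\in\mathscr B_0$, and $n$ independent trajectories run from $y\ge x$ until ruin. Let $\tilde X^i$ be the $i$-th trajectory shifted to its first visit to $x$. The Monte Carlo estimator of $J(x)$ is
$$F=\frac1n\sum_{i=1}^n\int_0^\infty e^{-ct}r(\tilde X^i_t)\,dt.$$
Let $\omega$ be an upward excursion from $x$ of one of the $\tilde X^i$. Denote by $F^\omega$ the value of $F$ after $\omega$ has been cut out and the gap in time closed. Summing over all these excursions, put
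$$\Psi_n=\frac2{L^x}\sum_\omega\big(R(\omega)-k(\omega)F^\omega\big).\tag{4.1}$$

**Proposition 4.1.** *$\Psi_n$ is unbiased on $\mathscr B_0$ and has finite moments of all orders $p<n+1$.*

*Proof.* Let $\mathcal C$ be the $\sigma$-field generated by the $L^x_{(i)}$ and the $n$ excursions ending in ruin. Given $\mathcal C$, the returning excursions form a Poisson process over $n$ local time intervals of total length $L^x$. All upward excursions return. Since $|F^\omega|\le\rho$,
$$|\Psi_n|\le\frac{4\rho}{L^x}\sum_\omega k(\omega).\tag{4.2}$$
By (2.5), $\mathbb E[|\Psi_n|^p\mid\mathcal C]\le C(1+(L^x)^{1-p})$ for $p\ge1$. This is integrable for $p<n+1$, since $L^x$ is Gamma with shape $n$.

Cutting out $\omega$ deletes one point of the Poisson process. Mecke's formula [11, Chapter 4] therefore gives
$$\mathbb E\Big[\sum_\omega k(\omega)F^\omega\,\Big|\,\mathcal C\Big]=L^xK^+\,\mathbb E[F\mid\mathcal C].$$
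Hence $\mathbb E\Psi_n=2(R^+-K^+J(x))$, which equals $J'(x)$ by (2.4). ∎

Let $\mathcal L$ be the completed $\sigma$-field generated by the profile $(L^v)_{v>0}$ of the *whole* trajectories, including their descents to $x$. Define
$$\Psi_n^*=\mathbb E^0[\Psi_n\mid\mathcal L].\tag{4.3}$$
The conditional expectation is taken under zero drift, so $\Psi_n^*$ is an estimator in the sense of Definition 2.1.

**Proposition 4.2.** *The estimator $\Psi_n^*$ is unbiased on $\mathscr B_0$. If $\Psi$ is based on the same data and is unbiased near $b\in\mathscr B_0$, then $\mathbb E^b[\Psi\mid\mathcal L]=\Psi_n^*$. In particular, $\mathbb E^b|\Psi|^p\ge\mathbb E^b|\Psi_n^*|^p$ for every $p\ge1$.*

*Proof.* Put $\beta=b/\sigma^2$. Ruin is certain under both $b$ and $0$, so the two laws are equivalent. The logarithm of the density is
$$\sum_i\int_0^{\tau_i}\beta(X^i_t)\,dX^i_t-\frac12\int_0^\infty\beta^2(v)L^v\,dv.$$
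If $\beta$ is $C^1$, Itô's formula turns the first term into $-n\int_0^y\beta-\frac12\int\beta'(v)L^v\,dv$. In general, approximate $\beta$ in $L^2_{\rm loc}$ by smooth functions. The stochastic integrals converge in probability, because the profile is bounded with compact support. The density is thus $\mathcal L$-measurable. It follows that $\Psi_n^*=\mathbb E^b[\Psi_n\mid\mathcal L]$, which proves unbiasedness.

Now put $\Delta=\mathbb E^b[\Psi\mid\mathcal L]-\Psi_n^*$, and take $\Lambda$ as in Lemma 2.5, summed over the trajectories. By equivalence of the laws, $b_\theta\in\mathscr B_0$. Unbiasedness under $b_\theta$ gives $\mathbb E^b[\Delta e^{-\theta\Lambda}]=0$ for small $\theta>0$, and analyticity extends this to all $\theta>0$. By uniqueness of Laplace transforms, $\Delta$ has conditional mean zero given any finite collection of the $L^v$. Hence $\Delta=0$. The last claim is Jensen's inequality. ∎

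It remains to find the critical moment of $\Psi_n^*$. We begin with two facts needed for the lower bounds.

Let $\mathcal T=\sum_i\tau_i=\int L^v\sigma^{-2}(v)\,dv$, which is $\mathcal L$-measurable. Under Assumption 2.2, set $\varepsilon=r_*/(2c\|r\|_\infty)$. On $\{\mathcal T\le\varepsilon\}$, every term of (4.1) satisfies $R\ge r_*k/c$, $|F^\omega|\le r_*/(2c)$ and $k\ge c\zeta/2$. Therefore
$$\Psi_n\ge\frac{r_*}{2L^x}\sum_\omega\zeta(\omega)\qquad\text{on }\{\mathcal T\le\varepsilon\}.\tag{4.4}$$

Next, put $\xi=s(x)$, $\eta=s(y)$ and $Z_{s(v)}=s'(v)L^v$. Each $s(X^i)$ is a time-changed Brownian motion run from $\eta$ to $0$, and $Z$ is the sum of their local times. By the Ray–Knight theorem [14, Chapter XI], $(Z_u)_{u\le\eta}$ is a squared Bessel process of dimension $2n$ started at $0$, written $\mathrm{BESQ}(2n)$. Beyond $\eta$ it has dimension $0$.

In particular, $Z_\xi$ has a density proportional to $t^{n-1}e^{-t/(2\xi)}$. Representing $Z$ as the squared norm of a Brownian motion, we see that $\mathbb P(\sup_{[0,\xi]}Z<\delta\mid Z_\xi=t)$ stays bounded away from zero as $t\downarrow0$. Thus
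$$\mathbb E\Big[Z_\xi^{-n};\ \sup_{[0,\xi]}Z<\delta\Big]=\infty\qquad\text{for every }\delta>0.\tag{4.5}$$

*Proof of Theorem 2.3(ii).* Proposition 4.1 gives the estimator. For the lower bound, note that when $y=x$ the sum $\Theta=\sum_\omega\zeta(\omega)$ is the total time above $x$. It is $\mathcal L$-measurable, so (4.4) also holds for $\Psi_n^*$.

Given $(Z_u)_{u\le\xi}$, the variable $\Theta$ is a subordinator evaluated at time $L^x$. Choose $\varepsilon'>0$ with $\nu^+(\varepsilon'\le\zeta\le\varepsilon/4)>0$. For small $\delta$, on $\{\sup_{[0,\xi]}Z<\delta\}$ the time spent in $(0,x)$ is at most $\varepsilon/2$. On this event, with conditional probability at least $L^x/C$, exactly one upward excursion has length in $[\varepsilon',\varepsilon/4]$ and the others have total length at most $\varepsilon/4$. Hence
$$\mathbb E|\Psi_n^*|^{n+1}\ge C^{-1}\,\mathbb E\Big[Z_\xi^{-n};\ \sup_{[0,\xi]}Z<\delta\Big]=\infty.$$
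Proposition 4.2 completes the proof. ∎

## 5 The Critical Moment and a Drift-Free Kernel

Now let $y>x$. For $x\le v\le y$ put
$$I(v)=\int_x^v\frac{dw}{L^w}=\int_\xi^{s(v)}\frac{du}{Z_u}.$$
Let $\Pi$ be the unordered collection of all upward excursions from $y$, and let $\nu_y^+$ be their characteristic measure. Let $\mathcal G$ be generated by $(L^v)_{v\le y}$ and $\Pi$, so that $\mathcal L\subset\mathcal G$ up to null sets. Write $\tilde L^v$ and $\tilde\Pi$ for the parts of $L^v$ and $\Pi$ contributed by the shifted paths $\tilde X^i$.

The next lemma computes the expected share of the profile that is accumulated after the first visits to $x$. It reflects the Jacobi skew product of Warren and Yor [18]. We give a direct proof.

**Lemma 5.1.** *For $x\le v\le y$ and any functional $\varphi\ge0$,*
$$\mathbb E[\tilde L^v\mid\mathcal G]=e^{-2nI(v)}L^v,\qquad\mathbb E[\tilde\Pi(\varphi)\mid\mathcal G]=e^{-2nI(y)}\,\Pi(\varphi).$$

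*Proof.* Put $Y_{s(v)}=s'(v)\tilde L^v$, so that $Y=Z$ on $[0,\xi]$. Apply the Ray–Knight theorem separately before and after $T_x$. On $[\xi,\eta]$, $Y$ is a $\mathrm{BESQ}(0)$, and $Z-Y$ is an independent $\mathrm{BESQ}(2n)$ started at $0$. In their joint filtration, $Y_u$ and $Z_u-2nu$ are martingales, with
$$d\langle Y,Z\rangle=4Y\,du,\qquad d\langle Z\rangle=4Z\,du.$$
Also $Z>0$ on $[\xi,\eta]$. The second-order terms in Itô's formula cancel, giving $d(Y/Z)=dY/Z-Y\,dZ/Z^2$. Hence
$$M_u=\frac{Y_u}{Z_u}\exp\Big(2n\int_\xi^u\frac{dw}{Z_w}\Big)$$
is a local martingale with $M_\xi=1$ and $\langle M,Z\rangle=0$.

Let $\mathcal Z=\sigma(Z_u:u\le\eta)$. Since $Z$ is a strong solution of its equation, every bounded $\mathcal Z$-measurable $\Phi$ is a function of $(Z_u)_{u\le\xi}$ plus a stochastic integral against the martingale part of $Z$ on $[\xi,\eta]$. Let $\varrho_j$ be the first $u$ at which $\int_\xi^u dw/Z_w=j$. The process $M$ stopped at $\varrho_j$ is bounded, so orthogonality gives $\mathbb E[M_{u\wedge\varrho_j}\Phi]=\mathbb E\Phi$. The events $\{\varrho_j>u\}$ belong to $\mathcal Z$ and increase to an event of probability one. Thus $\mathbb E[M_u\mid\mathcal Z]=1$. This is the first identity, with $\mathcal Z$ in place of $\mathcal G$.

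Let $\mathcal E$ be generated by the downward excursions from $y$ and their local time labels. It determines $L^v$ and $\tilde L^v$ for $v\le y$. Given $\mathcal E$, the collection $\Pi$ is Poisson with intensity $L^y\nu_y^+$. So $\Pi$ and $\mathcal E$ are independent given $\mathcal Z$, and we may replace $\mathcal Z$ by $\mathcal G$. Finally, given $\mathcal E$ and $\Pi$, each point of $\Pi$ has a uniformly distributed label, and belongs to $\tilde\Pi$ with probability $\tilde L^y/L^y$. The second identity now follows from the first. ∎

Define
$$\mathcal W_\varphi=\frac1{L^x}\Big(\int_x^ye^{-2nI(v)}L^v\,dv+e^{-2nI(y)}\,\Pi(\varphi)\Big).$$

**Lemma 5.2.** *(a) If $1\le p<p_n$, $\varphi\ge0$ and $\nu_y^+(\varphi+\varphi^p)<\infty$, then $\mathbb E\mathcal W_\varphi^p<\infty$.*

*(b) For every $\varepsilon>0$, $\mathbb E[\mathcal W_0^{p_n};\mathcal T\le\varepsilon]=\infty$.*

*Proof.* For $p\ge1$, let $\gamma\in[1,p]$ solve $\gamma(\gamma+n-1)=np$. If $p\le n$, then $p-\gamma<n$. If $p>n$, the inequality $\gamma>p-n$ is equivalent to $np>(p-n)(p-1)$, that is, to $p^2-(2n+1)p+n<0$. Consequently
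$$p-\gamma<n\iff p<p_n,\qquad\text{and}\qquad p-\gamma=n\ \text{ at }p=p_n.\tag{5.1}$$

Let $Q^d_{z_0}$ be the law of $\mathrm{BESQ}(d)$ started at $z_0$. For $z_0>0$, the absolute continuity relation for Bessel processes [14, Chapter XI] states that, on paths up to time $t$,
$$dQ_{z_0}^{2n+4\gamma}=\Big(\frac{Z_t}{z_0}\Big)^\gamma\exp\Big(-2\gamma(\gamma+n-1)\int_0^t\frac{du}{Z_u}\Big)\,dQ^{2n}_{z_0}.$$
Put $t=s(v)-\xi$. For a functional $\Phi\ge0$ of $(Z_{\xi+u})_{u\le t}$, the Markov property at $\xi$ gives
$$\mathbb E\big[Z_\xi^{-p}e^{-2npI(v)}\Phi\big]=\mathbb E\Big[Z_\xi^{\gamma-p}\,Q_{Z_\xi}^{2n+4\gamma}\big(Z_t^{-\gamma}\Phi\big)\Big].\tag{5.2}$$
Below we use that $s'$ is bounded above and away from zero on $[0,y]$.

(a) Take $\Phi=Z_{\xi+t}^p$. Then (5.2) is at most $C(1+\mathbb EZ_\xi^{\gamma-p})$, uniformly in $v\in[x,y]$. This is finite by (5.1) and the density of $Z_\xi$. Minkowski's inequality bounds the first term of $\mathcal W_\varphi$.

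For the second term, (2.5) gives $\mathbb E[\Pi(\varphi)^p\mid\mathcal Z]\le C(Z_\eta+Z_\eta^p)$. So it remains to take $v=y$ and $\Phi=Z_\eta$ in (5.2). Comparison with the process started at $0$ gives
$$Q_{z_0}^{2n+4\gamma}\big(Z_{\eta-\xi}^{1-\gamma}\big)\le Q_0^{2n+4\gamma}\big(Z_{\eta-\xi}^{1-\gamma}\big)<\infty,$$
since $0\le\gamma-1<n+2\gamma$. Thus (5.2) is again finite.

(b) Take $p=p_n$ and $t=\eta-\xi$. We have
$$\mathcal T=\int_0^y\frac{L^v}{\sigma^2(v)}\,dv+\Pi(\zeta),\qquad\mathcal W_0\ge\frac{e^{-2nI(y)}}{CZ_\xi}\int_\xi^\eta Z_u\,du.$$
For small $\delta$, the first formula gives $\mathbb P(\mathcal T\le\varepsilon\mid\mathcal Z)\ge\frac12$ on $\{\sup_{[0,\eta]}Z<\delta\}$. Apply (5.2) conditionally on $(Z_u)_{u\le\xi}$, and use (5.1). This yields
$$\mathbb E[\mathcal W_0^p;\mathcal T\le\varepsilon]\ge C^{-1}\,\mathbb E\Big[Z_\xi^{-n}\psi(Z_\xi);\ \sup_{[0,\xi]}Z<\delta\Big],$$
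where
$$\psi(z_0)=Q_{z_0}^{2n+4\gamma}\Big(Z_t^{-\gamma}\Big(\int_0^tZ_u\,du\Big)^p;\ \sup_{[0,t]}Z<\delta\Big).$$
These laws are weakly continuous in $z_0\ge0$, so $\liminf_{z_0\downarrow0}\psi(z_0)\ge\psi(0)>0$. Applying (4.5) with a smaller $\delta$ proves (b). ∎

*Proof of Theorem 2.3(iii).* The length of an upward excursion from $x$ is its time in $(x,y)$ plus the lengths of the upward excursions from $y$ that it contains. The function $t\mapsto1-e^{-ct}$ is subadditive and at most $ct$. Hence
$$\sum_\omega k(\omega)\le c\int_x^y\frac{\tilde L^v}{\sigma^2(v)}\,dv+\tilde\Pi(k).$$
By (4.2) and Lemma 5.1, $|\Psi_n^*|\le C\,\mathbb E[\mathcal W_k\mid\mathcal L]$. Since $k\le1$ and $\nu_y^+(k)<\infty$, Lemma 5.2(a) shows that $\Psi_n^*$ has finite moments of all orders $p<p_n$.

For the converse, use $\sum_\omega\zeta(\omega)\ge\int_x^y\tilde L^v\sigma^{-2}(v)\,dv$ in (4.4), and condition on $\mathcal L$. Lemma 5.1 gives $\Psi_n^*\ge\mathcal W_0/C$ on $\{\mathcal T\le\varepsilon\}$. By Lemma 5.2(b), $\mathbb E|\Psi_n^*|^{p_n}=\infty$. Proposition 4.2 transfers this to every estimator unbiased near $b$. ∎

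The estimator (4.3) is a conditional expectation under a known law, and we have no closed form for it. A closed form is available if the formula may use $J$ itself. This suits the two-network scheme of [2], where $J$ is learned separately.

**Corollary 5.3.** *Suppose that $\limsup_{v\to\infty}b(v)<0$, and let $y>x$. For one trajectory from $y$, define*
$$\mathcal N(v)=\frac{2\,\mathbf 1_{\{v>x\}}}{L^x}\exp\Big(-2\int_x^{v\wedge y}\frac{dw}{L^w}\Big).$$
*Then*
$$J'(x)=\mathbb E^b_y\Big[\int_0^\tau(r-cJ)(X_t)\,\mathcal N(X_t)\,dt\Big],\tag{5.3}$$
*and the integral has finite moments of all orders $p<(3+\sqrt5)/2$.*

*Proof.* Hitting times from above now have an exponential moment. So $\nu^+(\zeta^p)$ and $\nu_y^+(\zeta^p)$ are finite for $p\ge1$, and the proof of (2.3) for upward excursions also works without discounting. Put $f=r-cJ$. Dynkin's formula gives $J(v)-J(x)=\mathbb E_v\int_0^{T_x}f(X_t)\,dt$ for $v>x$. Hence $J'(x)=2\nu^+(\int_0^\zeta f(\omega_t)\,dt)$, which is the mean of
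$$\frac2{L^x}\int_{T_x}^\tau f(X_t)\mathbf 1_{\{X_t>x\}}\,dt.$$
By Lemma 5.1, the conditional expectation of this variable given $\mathcal G$ is the integral in (5.3). Its absolute value is at most $C\mathcal W_\zeta$, and Lemma 5.2(a) applies. ∎

**Remark 5.4.** Starting below $x$ fails for every $n$. Let $b\in\mathscr B_0$ and $y<x$, let Assumption 2.2 hold, and suppose that $\Psi$ is unbiased near $b$. As in §3, unbiasedness extends to all $\theta>0$, and (3.5) holds with the $\kappa^+$ terms omitted. The density (3.4) is bounded by $\chi(y)^{-n}$. Letting $\theta\to\infty$ gives
$$\mathbb E^b[\Psi\mid\text{no trajectory reaches }x]=2(R^+-m^-K^+)=u_f'(x+)>0,$$
where $f=r-cm^-$. The same identity holds for all nearby drifts.

Choose a short interval $O=(x,x+\delta)$ on which $u_f'>0$, and add $\varepsilon\mathbf 1_O$ to $b$. The left side and $m^-$ do not change. By Itô's formula, $u_f$ increases by $u_{f_1}$, computed under the new drift, with $f_1=\varepsilon\mathbf 1_Ou_f'$. By (2.3) the right side strictly increases, which is a contradiction.

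The case of certain ruin is thus settled for every common deterministic starting point. We do not know whether random starting points can improve on $p_n$.

## 6 Policy Update with Unbiased Targets

Unbiased targets can be averaged across iterations, so three trajectories per level and per update suffice. Let $\mu$ in (2.1) be an unknown bounded Borel function, and write $J^z$ for the value of the policy $z$. Fix $B>0$, let $[\,\cdot\,]_B$ be the projection onto $[-B,B]$, and put
$$V_B=\sup_{\|z\|_\infty\le B}J^z.$$
In the setting of [2], $V_B$ is the optimal value $V$ whenever $B\ge\|V'\|_\infty$.

Fix an integer $\bar x\ge1$ and set $\bar d_0=0$. For $j=1,2,\dots$, do the following.

1. Use the policy $z_j=[\bar d_{j-1}]_B$.
2. For each $i=1,\dots,\bar x$, run independent trajectories from $i$, stopped by their clocks, until three have reached $i-1$.
3. For $v\in(i-1,i]$, take the first three of these trajectories that reach $v$. Apply (3.1) at level $v$ to their parts after $T_v$, and call the result $d_j(v)$. For $v>\bar x$ put $d_j(v)=0$.
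4. Set $\bar d_j=(d_1+\dots+d_j)/j$.

The analysis follows the reduction of policy optimization to online learning at each state, due to Even-Dar, Kakade and Mansour [6]. Lan [10] obtains comparable rates for regularized finite Markov decision processes.

**Theorem 6.1.** *There are $C,\beta>0$, depending only on $a,\lambda,c,B,\|\mu\|_\infty$ and the bounds on $\sigma$, such that each iteration uses at most $C\bar x$ trajectories in expectation, and for $0<x_0\le\bar x$ and $m\ge1$,*
$$\sum_{j=1}^m\mathbb E\big[V_B(x_0)-J^{z_j}(x_0)\big]\le C\big(1+\ln m+m\,e^{-\beta(\bar x-x_0)}\big).$$

*Proof.* The drifts and rewards are bounded uniformly in $j$. So a trajectory from $i$ reaches $i-1$ before its clock with probability at least $1/C$, which gives the first claim.

Write $J_j=J^{z_j}$. Given the past, the three pieces in Step 3 are independent stopped trajectories from $v$, by the strong Markov property and lack of memory. Proposition 3.1 and Lemma 2.4 give $\|J_j'\|_\infty\le C$ and
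$$\mathbb E[d_j(v)\mid\text{past}]=J_j'(v),\qquad\mathbb E\,d_j(v)^2\le C(1+1/v),\qquad0<v\le\bar x.\tag{6.1}$$

Put $H(z,d)=g(z)+g'(z)(d-z)$. Fix a policy $z^*$ with $\|z^*\|_\infty\le B$. Let $\Gamma$ be its expected discounted occupation measure before ruin, starting from $x_0$. Itô's formula for $J_j$ under $z^*$ yields
$$J^{z^*}(x_0)-J_j(x_0)=\int\big(H(z^*,J_j')-H(z_j,J_j')\big)\,d\Gamma.\tag{6.2}$$

The measure $\Gamma$ has mass at most $1/c$. Its density at $v$ is at most $2s(v)/(s'(v)\sigma^2(v))$, where $s$ is the scale function under $z^*$. This is at most $Cv$ for $v\le1$, so $\int(1+1/v)\,d\Gamma\le C$. For small $\beta>0$, the process $e^{-ct+\beta X_t}$ is a supermartingale, so $\Gamma((\bar x,\infty))\le c^{-1}e^{-\beta(\bar x-x_0)}$. This accounts for the last term of the bound.

On $(0,\bar x]$ we may replace $J_j'$ by $d_j$ in the expectation of (6.2), because $H$ is affine in its second argument. Let $g_B(d)=\max_{|z|\le B}H(z,d)$. The maximum is attained at $[d]_B$, and $g_B'(d)=g'([d]_B)$ is Lipschitz with constant at most $a^2/(4\lambda)$. Expanding $g_B$ at $\bar d_{j-1}$ gives, at each state,
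$$j\,g_B(\bar d_j)\le(j-1)\,g_B(\bar d_{j-1})+H(z_j,d_j)+\frac{a^2}{8\lambda j}(d_j-\bar d_{j-1})^2.$$
Also $\sum_{j\le m}H(z^*,d_j)=mH(z^*,\bar d_m)\le m\,g_B(\bar d_m)$. Summing over $j$, we obtain
$$\sum_{j=1}^m\big(H(z^*,d_j)-H(z_j,d_j)\big)\le\frac{a^2}{8\lambda}\sum_{j=1}^m\frac{(d_j-\bar d_{j-1})^2}{j}.$$
By (6.1), the right side has mean at most $C(1+1/v)(1+\ln m)$. Integrate against $\Gamma$ and take the supremum over $z^*$. ∎

With $\bar x=\lceil x_0+\beta^{-1}\ln m\rceil$, a uniformly chosen iterate has expected loss $O(\ln m/m)$. An expected loss of $\varepsilon$ thus costs $O(\varepsilon^{-1}\ln^2(1/\varepsilon))$ trajectories on average, each of mean duration at most $1/c$. No smoothness of $\mu$ or $\sigma$ is needed, and the discount rate $c>0$ is arbitrary. Errors from discrete observation are not covered here.

## 7 Appendix

### 7.1 Proof of Lemma 2.4

Write $T=T_{x\pm\varepsilon}$. By (2.2) and the Markov property under $\nu$,
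$$\nu^\pm\Big(\int_T^\zeta e^{-c(t-T)}f(\omega_t)\,dt;\ T<\infty\Big)=\frac{1+o(1)}{2\varepsilon}\,u_f(x\pm\varepsilon).$$
The function $u_f$ vanishes at $x$ and solves $\frac12\sigma^2u''+bu'-cu+f=0$ on either side of $x$. So it has finite one-sided derivatives there. Let $\varepsilon\downarrow0$. Monotone convergence gives (2.3) for $f=1$, and dominated convergence then gives it for bounded $f$. In particular,
$$K^\pm=\pm\tfrac c2u_1'(x\pm),\qquad R^\pm=\pm\tfrac12u_r'(x\pm).$$

The strong Markov property gives $J=u_r+(1-cu_1)J(x)$. Differentiating at $x$ from each side, we find
$$J'(x)=2\big(R^+-K^+J(x)\big)=-2\big(R^--K^-J(x)\big).$$
Eliminating $J(x)$ proves (2.4).

Finally, $0\le u_1\le1/c$ and $|u_1''|\le C(1+|u_1'|)$. By the mean value theorem, $|u_1'|\le1/c$ at some point of $(x,x+1)$. Likewise $|u_1'|\le1/(c\delta)$ at some point of $(x-\delta,x)$, where $\delta=x\wedge1$. Gronwall's inequality gives the bounds on $K^\pm$. ∎

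### 7.2 Proof of (3.2)

Keep the notation of the proof of Proposition 3.1. Let $V_0$ and $V_1$ be the integrals of $(\int_0^{\zeta\wedge S}r(\omega_t)\,dt)^2$ over the non-final and the final upward excursions. For fixed $\zeta$, we have $\mathbb E(\zeta\wedge S)=k/c$ and $\mathbb E(\zeta\wedge S)^2\le2k/c^2$. Hence
$$|R_0|+|R_1|\le\rho K^+,\qquad V_0+V_1\le2\rho^2K^+.$$

We have $\mathbb E\ell^{-1}=K/(n-1)$, $\mathbb E\ell^{-2}=K^2/((n-1)(n-2))$ and $(N^-/n)^2\le N^-/n$. Therefore
$$\mathbb E\operatorname{Var}(U\mid\ell,N^+)\le\mathbb E\Big[\frac{N^-}{n}\Big(\frac{V_0}{\ell}+\frac{N^+V_1}{K^+\ell^2}\Big)\Big]\le\frac{K^-(V_0+V_1)}{n-2}\le\frac{2\rho^2K^+K^-}{n-2}.$$

The variable $P=N^+N^-/(n(n-1))$ is a $U$-statistic of degree two. Its kernel has mean $q_+q_-$ and second moment $q_+q_-/2$. Its variance is at most $2/n$ times that of the kernel, so $\operatorname{Var}P\le(q_+q_--2q_+^2q_-^2)/n$. The independent variable $\hat K=(n-1)/\ell$ has mean $K$ and variance $K^2/(n-2)$. It follows that
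$$\operatorname{Var}(P\hat K)=\operatorname{Var}P\cdot\mathbb E\hat K^2+q_+^2q_-^2\operatorname{Var}\hat K\le\frac{K^+K^-}{n-2}.$$
The same bound holds for $\operatorname{Var}(K^+N^-/n)=(K^+)^2q_+q_-/n$.

By the triangle inequality for standard deviations, the conditional mean (3.3) has variance at most $\rho^2K^+K^-/(n-2)$. Thus $\operatorname{Var}U\le3\rho^2K^+K^-/(n-2)$. The same holds for $U'=A^-N^+/(n\ell)$. Since $D_n=2(U-U')$, the bound (3.2) follows. ∎
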